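# The Sample Complexity of Core-Stability in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared predictor is core-stable if no coalition of agents can gain enough, relative to its size, by choosing another one. The definition concerns the agents' true distributions, but a federated protocol sees only their samples. We determine how many samples are needed. For $n$ arbitrarily heterogeneous agents, $2^d$ predictors and additive error $\varepsilon$, with $d\ge4\log_2(1/\varepsilon)$, the minimax number of samples per agent is
$$\Theta\!\left(\frac{d/n+\sqrt{d/n}}{\varepsilon^2}+\frac1{\varepsilon\log(2+n\varepsilon^2/d)}+\frac1{\sqrt\varepsilon}\right).$$
The learner may output a randomized predictor. The guarantee is global and needs no convexity. In particular, a large enough federation with $m$ samples per agent reaches error $\Theta(1/m^2)$, although each agent can estimate her own utility only to within $1/\sqrt m$. Averaging two runs of empirical Nash welfare maximization is optimal up to $n\approx d/\varepsilon^2$. In much larger federations Nash welfare is suboptimal, and we give optimal rules based on Chebyshev polynomials.

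## 1 Introduction

Agents join a federation because none of them has enough data alone. When their distributions differ, they disagree about which model to train. Ray Chaudhury, Li, Kang, Li and Mehta [1] proposed settling this by *core-stability*: no coalition containing an $\alpha$ fraction of the agents should be able to improve all its members' utilities by a factor of more than $1/\alpha$. Their protocol, CoreFed, maximizes Nash welfare. They proved that the maximizer is core-stable for concave utilities, and gave a local guarantee for smooth networks.

These guarantees apply to whichever utilities are optimized. CoreFed optimizes utilities on the training data, whereas the agents care about future data. The direct way to connect the two is to estimate each agent's utility for every predictor. This takes $O((d+\log n)/\varepsilon^2)$ samples per agent. But an agent with that much data can train a near-optimal model by herself, so the argument says nothing about agents who need the federation.

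We therefore ask: *Can a federation be made core-stable when no member has enough data to learn her own utilities? How far can more agents make up for less data per agent? Is Nash welfare still the right objective?*

**Our Contribution.** We answer all three questions up to absolute constants. The minimax sample size has four regimes (Theorem 1).

| Number of agents | Samples per agent |
|---|---|
| $n\le d$ | $d/(n\varepsilon^2)$ |
| $d\le n\le d/\varepsilon^2$ | $\sqrt{d/n}\,/\varepsilon^2$ |
| $d/\varepsilon^2\le n\le d\,e^{1/\sqrt\varepsilon}$ | $1/(\varepsilon\log(2+n\varepsilon^2/d))$ |
| $n\ge d\,e^{1/\sqrt\varepsilon}$ | $1/\sqrt\varepsilon$ |

- In the first two regimes, it is optimal to maximize Nash welfare on each half of the data and average the two results (Section 4.1).
- Empirical Nash welfare needs $\Omega(1/\varepsilon)$ samples per agent however large $n$ is. We give a rule that attains the last two regimes, and an oracle-efficient one when $n\ge d/\varepsilon^6$ (Section 4.2).
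- We prove matching lower bounds for all learners (Section 4.3). In the hard instance, two large parties compete for the support of a small minority. This forces the learner to estimate the utilities of very small groups.

## 2 Related Work

**The Core in Social Choice.** Fain, Goel and Munagala [2] showed that Nash welfare yields core outcomes for linear utilities over public goods. The additive relaxation we use, and the idea of shifting the Nash objective, appear in Fain, Munagala and Shah [3]. Pyne and Verma [4] give recent algorithms and hardness results for approximate cores. These results assume known utilities.

Work on incomplete information samples coalitions and their values [5], samples voters [6], or asks each voter about a few candidates [7]. Closest in spirit is Ge, Halpern, Kehne and Vorobeychik [8], who recover moments of a voter population from a few chosen comparisons per voter and use them to approximate welfare objectives. In our problem the agents are fixed, the data are passive, and every coalition must be protected.

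**Generalization in Fair Learning.** Cousins [9] and Cousins, Kumar and Venkatasubramanian [10] bound the generalization error of welfare objectives group by group, so each group needs a large sample. Donahue and Kleinberg [11] study a different, partition-based stability notion with finite data, under a prior for mean estimation and linear regression. To our knowledge, no earlier distribution-free guarantee for the core of [1] improves on agent-by-agent estimation.

**Techniques.** Pairing Chebyshev approximation with moment matching comes from the estimation of distribution properties, notably Wu and Yang [12]. It has also been used to learn populations of binomial parameters [13]. Replacing a mixture by a few sampled components is Maurey's argument, as used in [14]. Combining independent runs to remove a logarithm is familiar from optimal PAC learning [15].

## 3 Core-Stability from Samples

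**Problem Setup.** We are given a finite class $\mathcal H$ of predictors and a known utility $v(h,z)\in[0,1]$ of predictor $h$ on example $z$, such as one minus a bounded loss. Agent $i\in[n]$ holds $m$ samples from an unknown distribution $\mathcal D_i$, and all samples are independent. Nothing is assumed about how the $\mathcal D_i$ are related.

**Utility Functions of the Agents.** A *lottery* $p$ is a distribution over $\mathcal H$. We write $v(p,z)=\mathbb E_{h\sim p}v(h,z)$ and $u_i(p)=\mathbb E_{z\sim\mathcal D_i}v(p,z)$, and $\hat u_i(p)$ for the empirical average. Lotteries are needed because, without convexity, no single predictor need be even approximately stable.

**Definition 1 ($\varepsilon$-Core-Stability).** A nonempty set $S\subseteq[n]$ and a lottery $q$ *$\varepsilon$-block* $p$ if
$$\frac{|S|}{n}\,u_i(q)\ge u_i(p)+\varepsilon\qquad\text{for all }i\in S.$$
A lottery is *$\varepsilon$-core-stable* if nothing $\varepsilon$-blocks it.

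**Definition 2 (Sample Complexity).** Let $m^*(n,d,\varepsilon)$ be the least $m$ with the following property. For every $(\mathcal H,v)$ with $|\mathcal H|\le2^d$, some learner outputs an $\varepsilon$-core-stable lottery with probability at least $0.9$, whatever $\mathcal D_1,\dots,\mathcal D_n$ are.

Throughout, $\varepsilon$ is below a small absolute constant, $|\mathcal H|\le2^d$, and $d\ge4\log_2(1/\varepsilon)$. We write $\Lambda=n\varepsilon^2/d$. The symbols $c$, $C$ and $\lesssim$ refer to positive absolute constants.

## 4 The Sample Complexity of Core-Stability

**Theorem 1.** *For every $n\ge1$,*
$$m^*(n,d,\varepsilon)=\Theta\!\left(\frac{d/n+\sqrt{d/n}}{\varepsilon^2}+\frac1{\varepsilon\log(2+\Lambda)}+\frac1{\sqrt\varepsilon}\right).$$

*Proof.* Note that $\sqrt{d/n}/\varepsilon^2=1/(\varepsilon\sqrt\Lambda)$. The upper bound follows from Theorem 2 when $\Lambda\le C$, and from Theorem 3 otherwise. In each of the ranges $n\le144d$, $144d\le n\le cd/\varepsilon^2$ and $n\ge cd/\varepsilon^2$, the corresponding part of Theorem 5 is within a constant factor of the whole expression. ∎

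**Implications.** Maximizing average utility takes $\Theta(\lceil d/(n\varepsilon^2)\rceil)$ samples per agent. Core-stability therefore costs only a constant factor more while $n\le d$, and a factor of order $1/\varepsilon$ more at $n=d/\varepsilon^2$.

The upper bounds extend to infinite classes, such as bounded Lipschitz networks. Take $\mathcal H$ to be an $\varepsilon$-net for the functions $v(h,\cdot)$ in the supremum norm. The output is then $2\varepsilon$-core-stable against the whole class. If the loss is convex in the parameters, or in the prediction, averaging the parameters or the predictions under the lottery harms nobody and gives a deterministic predictor.

### 4.1 Nash Welfare in Small and Medium Federations

**Split CoreFed.** Let $\tau=\varepsilon/4$ and replace $v$ by $\tau+(1-\tau)v$. Split every agent's sample in half. On each half separately, find a lottery $p$ with
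$$\sum_{i}\frac{\hat u_i(h)}{\hat u_i(p)}\le(1+\tau/2)\,n\qquad\text{for all }h\in\mathcal H.\tag{1}$$
Output the average of the two lotteries.

The maximizer of $\sum_i\log\hat u_i(p)$ satisfies (1), by first-order optimality. Condition (1) can also be reached with $O(\varepsilon^{-3}\log(1/\varepsilon))$ calls to an oracle that maximizes a weighted empirical utility (Appendix B).

**Theorem 2.** *If $m\ge C\big((d/n+\sqrt{d/n})/\varepsilon^2+1/\varepsilon\big)$, the output of Split CoreFed is $\varepsilon$-core-stable with probability at least $1-e^{-d}$.*

*Proof Sketch.* We show that a blocking coalition would violate (1) on one of the halves. For agents with utility above about $m\varepsilon^2$, a lottery can be represented by $T\approx1+1/(m\varepsilon^2)$ sampled predictors. A union bound over these needs $nm\varepsilon^2\gtrsim Td$. Poorer agents can usually estimate their own utilities to within $\varepsilon$. The danger is that the learner leaves poor exactly those agents whose estimates are bad. The second run rules this out, because it identifies the poor agents independently of the first run's noise. The full proof is in Appendix B.

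### 4.2 Beyond Nash Welfare in Large Federations

The term $1/\varepsilon$ is a real limitation of the Nash objective.

**Proposition 1.** *Let $n\ge8$, $m\le1/(32\varepsilon)$ and $\tau\ge0$. There is an instance with two predictors on which the maximizer of $\sum_i\log(\hat u_i(p)+\tau)$ is $\varepsilon$-blocked with probability at least $1/2$.*

Other rules do better.

**Theorem 3.** *If $\Lambda\ge C$, some learner using $O\big(\frac1{\varepsilon\log\Lambda}+\frac1{\sqrt\varepsilon}\big)$ samples per agent outputs an $\varepsilon$-core-stable lottery with probability at least $1-e^{-d}$.*

*Proof Sketch.* With $m$ samples we can estimate, without bias, any polynomial of degree $m$ in an agent's utilities. We construct a polynomial that measures her contribution to a blocking coalition. It resolves utilities down to $1/(Lm)$, at the price of a factor $C^L$ in variance. The size of the federation pays for $L\approx\log\Lambda$, and the degree limits us to $L\lesssim m$. The full proof is in Appendix C.

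That learner searches over all lotteries. With polynomially more agents, the same rate is achievable by reweighting samples.

**Theorem 4.** *If $n\ge d/\varepsilon^6$, the guarantee of Theorem 3 is achieved with $\mathrm{poly}(n)$ calls to an oracle that maximizes $\sum_{i,j}w_{ij}v(h,z_{ij})$ over $h\in\mathcal H$. Each agent computes the real weights $w_{ij}$ of her samples $z_{ij}$ locally.*

**Implications.** The objective behind Theorem 4 is a perturbation of the harmonic score of Thiele's proportional approval voting. It need not be monotone, so some weights may be negative. With $m$ samples per agent and enough agents it reaches error $O(1/m^2)$, while Nash welfare stays at $\Omega(1/m)$.

### 4.3 Tightness of the Guarantees

**Theorem 5.** *There is a constant $c>0$ such that:*

1. *$m^*\gtrsim d/(n\varepsilon^2)$ for all $n$;*
2. *$m^*\gtrsim\sqrt{d/n}/\varepsilon^2$ if $144d\le n\le cd/\varepsilon^2$;*
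3. *$m^*\gtrsim\frac1{\varepsilon\log(2+\Lambda)}+\frac1{\sqrt\varepsilon}$ if $n\ge cd/\varepsilon^2$.*

*Proof Sketch.* A group of fewer than $\varepsilon n$ agents cannot block, so it may seem safe to ignore it. But a large party can recruit many such groups at once, choosing those that are cheapest to satisfy. With two rival parties, every stable lottery must compensate the cheapest groups, and so reveals which they are. We make these groups statistically hard to identify. The full proof is in Appendix D.

## 5 Conclusion

Core-stability can be learned by agents who are individually far too short of data, and Theorem 1 gives the exact order of the trade-off between agents and samples. The bound is a worst case over classes of a given size, and we have not optimized the constants. Two questions remain open. One is the rate for specific classes, such as linear predictors. The other is oracle efficiency for $d/\varepsilon^2\ll n<d/\varepsilon^6$, where Split CoreFed is within a factor $O(\log(1/\varepsilon))$ of optimal.

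## A Common Tools

Add a null predictor $\bot$ with $v(\bot,\cdot)=0$. For a lottery $q$ and $\alpha\in(0,1]$, let $q_\alpha=\alpha q+(1-\alpha)\bot$. Given $p,q,\alpha$ and an agent $i$, whose index we usually omit, put
$$X=\alpha u_i(q),\qquad Y=u_i(p),\qquad Z=X+Y,\qquad x=X/Z,$$
with $x=0$ if $Z=0$.

**Races.** A *race of length $\ell$* first draws independent pairs $(h_l,g_l)\sim q_\alpha\times p$ for $l\le\ell$. We call these the *tuple*. They are common to all agents. In step $l$, agent $i$ takes an independent example $z_l\sim\mathcal D_i$. She scores a *$q$-hit* with probability $v(h_l,z_l)/2$, a *$p$-hit* with probability $v(g_l,z_l)/2$, and no hit otherwise.

Averaged over the tuple, her steps are i.i.d. So her number of hits $N$ is $\mathrm{Bin}(\ell,Z/2)$, and given $N$, each hit is independently a $q$-hit with probability $x$. We also use the bound $\mathbb E[1/(1+\mathrm{Bin}(\ell,z))]\le1/((\ell+1)z)$.

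**Averaging.** We prove inequalities for every fixed tuple of predictors by a union bound. On that event, we may average them over tuples drawn from any lotteries, including lotteries that depend on the data.

## B Missing Proofs from Section 4.1

### B.1 Proof of Theorem 2

Here $m$ is the size of one half, and all utilities are the shifted ones, which lie in $[\tau,1]$. Let $p,p'$ be the two lotteries. Primes mark quantities defined with $p'$ in place of $p$. Hats refer to the half used for $p$.

Suppose $(S,q)$ $\varepsilon$-blocks $(p+p')/2$ under the original utilities, and let $\alpha=|S|/n$. Since $(1-\tau)\varepsilon-\tau\ge2\tau$,
$$X\ge\frac{Y+Y'}2+2\tau\qquad\text{for }i\in S.\tag{2}$$
In particular $\alpha\ge\tau$. Every agent has $Y,Y'\ge\tau$ and $\alpha\tau\le X\le\alpha$. By (1),
$$\sum_i\hat X/\hat Y\le\alpha n+\tau n/2.\tag{3}$$

Let $\eta\le1/9$ be a small absolute constant, fixed in Step 4. Until then, implied constants do not depend on $\eta$. We may assume $m\ge1/(\eta^2\tau)$. Set
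$$T=3+\lceil1/(\eta^2m\tau^2)\rceil,\qquad\lambda=\eta m\tau,\qquad D=CTd.$$
Then $1/\lambda\le\eta$ and $1/(\lambda T)\le\eta\tau$.

**Concentration.** Let $W_i(p)=(\sqrt{\hat u_i(p)}-\sqrt{u_i(p)})^2$, which is convex in $p$. Fix $h$, a sign, and constants $A_i\in[0,9/\tau]$, $a_i\in[0,1]$ and $K_i\ge0$. Each of the following fails with probability at most $e^{-D}$:
$$\pm\sum_iA_i\big(\hat u_i(h)-u_i(h)\big)\le\eta\tau\sum_iA_i^2u_i(h)+D/\lambda,\tag{4}$$
$$\sum_ia_i\big(mW_i(h)-K_i\big)_+\le4\sum_ia_ie^{-K_i}+2D.\tag{5}$$

For (4), use $\mathbb Ee^{\mu(\hat u-u)}\le e^{\mu^2u/m}$, valid for $|\mu|\le m$, with $\mu=\pm\lambda A_i$. For (5), the Chernoff bound and the inequality $t\ln(t/u)-t+u\ge(\sqrt t-\sqrt u)^2$ give $\Pr[mW\ge s]\le2e^{-s}$. Hence $\mathbb Ee^{(mW-K)_+/2}\le1+2e^{-K}$, and Jensen's inequality gives $\mathbb Ee^{a(mW-K)_+/2}\le\exp(2ae^{-K})$. Both claims now follow from independence and Markov's inequality.

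We use at most $O(\log(1/\tau))\cdot(2^d+1)^{2T+1}$ instances of (4) and (5). So all of them hold with probability at least $1-e^{-d}$.

**Step 1: the gain of a blocking coalition.** Define
$$f(x)=x+x^2+4x^4,\qquad\chi=\Pr[\mathrm{Bin}(T+1,Z/2)\ge4].$$
The weight $\chi$ is a soft indicator that $Z\gtrsim1/T$:
$$1-\chi\le\frac8{TZ},\qquad\chi\gtrsim\min\{1,TZ\}^4.\tag{6}$$
The first bound is Markov's inequality for $1/(1+\mathrm{Bin})$. For the second, use the probability of exactly four successes when $TZ\le1$, and monotonicity otherwise.

We charge all errors to the budgets
$$\beta_i=\begin{cases}\tau/Y+\tau/Y'&i\in S,\\ \chi x+\chi'x'&i\notin S.\end{cases}$$

The function $\phi(y)=f(1/(1+y))$ has value $1$ and derivative $-1$ at $y=1$. Its second derivative is at least $2/27$ on $[0,2]$. For $i\in S$, put $y=Y/X$ and $y'=Y'/X$. By (2),
$$f(x)+f(x')\ge2+\frac{4\tau}X+\frac{(1-y)^2+(1-y')^2}{27}.$$
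If $y\ge1/2$, then $\tau/X\ge\tau/(2Y)$. Otherwise $(1-y)^2/27\ge1/108\ge\tau/(108Y)$. The same holds for $y'$, so
$$f(x)+f(x')\ge2+2\tau/\alpha+\beta_i/108\qquad\text{for }i\in S.\tag{7}$$

**Step 2: agents with high utility.** Let $\omega=(1+2x)/Z$, so that $2\omega X-\omega^2XY=f(x)$. Completing the square gives $\hat X/\hat Y\ge2\omega\sqrt{X\hat X}-\omega^2X\hat Y$. Equivalently,
$$\hat X/\hat Y\ge f(x)-\omega(X-\hat X)-\omega\big(\sqrt{\hat X}-\sqrt X\big)^2-\omega^2X(\hat Y-Y).\tag{8}$$

We now write the coefficients in (8), multiplied by $\chi$, as averages over tuples. Run a race of length $T$ on fresh examples, independent of the data. Let $c_j$ indicate that the $j$th hit is a $q$-hit, and let $F=\frac{T+1}{2(N+1)}\mathbf 1[N\ge3]$. Binomial identities give $\mathbb EF=\chi/Z$. Using $(N+1)^{-2}\le2/((N+1)(N+2))$, they also give
$$\mathbb EF^2\le2\Pr[\mathrm{Bin}(T+2,Z/2)\ge5]/Z^2\le2\chi/Z^2.$$
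Define
$$A_i=\mathbb E[F(1+2c_1)\mid\text{tuple}],\qquad B_i=\mathbb E[Fc_1(1+2c_2)(1+2c_3)\mid\text{tuple}].$$
These numbers depend only on the tuple and on $\mathcal D_i$. Every step is a hit with probability at least $\tau/2$, so both lie in $[0,9/\tau]$. Averaging over the tuple,
$$\mathbb EA_i=\chi\omega,\quad\mathbb EB_i=\chi\omega^2X,\quad\mathbb EA_i^2\lesssim\chi/Z^2,\quad\mathbb EB_i^2\lesssim\chi x/Z^2.$$

Apply (4) to the weights $A_i$, and average over the tuple and an independent $h\sim q_\alpha$. Do the same for the weights $B_i$, with $h\sim p$. This gives
$$\sum_i\chi\omega(X-\hat X)+\sum_i\chi\omega^2X(\hat Y-Y)\lesssim\eta\sum_i\frac{\chi x\tau}Z+\frac D\lambda.$$
Next apply (5) with $a_i=\tau A_i/9$ and $K_i=0$, and average over the tuple and $h\sim q$. Since $(\sqrt{\hat X}-\sqrt X)^2=\alpha W_i(q)$ and $W_i$ is convex,
$$\sum_i\chi\omega\big(\sqrt{\hat X}-\sqrt X\big)^2\lesssim\sum_i\frac{\chi\alpha}{mZ}+\frac D\lambda\le\eta\sum_i\frac{\chi\alpha\tau}Z+\frac D\lambda.$$
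Both $x\tau/Z$ and $\alpha\tau/Z$ are at most $\min\{x,\tau/Y\}$. Therefore (8) yields
$$\sum_i\chi\,\hat X/\hat Y\ge\sum_i\chi f(x)-C\eta\sum_i\beta_i-CD/\lambda.\tag{9}$$

**Step 3: coalition members with low utility.** Let $\hat x=\hat X/(\hat X+\hat Y)$. The inequality (8), applied with $(X,Y)$ equal to $(\hat X,\hat Y)$, shows that $\hat X/\hat Y\ge f(\hat x)$.

Let $\delta$ be the distance between the vectors $(\sqrt X,\sqrt Y)$ and $(\sqrt{\hat X},\sqrt{\hat Y})$, and let $\vartheta,\hat\vartheta$ be their polar angles. Then
$$|x-\hat x|=|\cos^2\vartheta-\cos^2\hat\vartheta|\le|\sin(\vartheta-\hat\vartheta)|\le\delta/\sqrt Z.$$
Since $f$ is $19$-Lipschitz on $[0,1]$, we get $\hat X/\hat Y\ge f(x)-19\delta/\sqrt Z$.

Condition on the other half of the data. This fixes
$$K_i=1/(TY'),\qquad\kappa_i=\min\{1,K_i\}.$$
Let $E_i=(mW_i(q)-K_i)_++(mW_i(p)-K_i)_+$. Then $\delta^2\le(2K_i+E_i)/m$. For $i\in S$, the bound $1/(mT)\le\eta^2\tau^2$ and the AM–GM inequality give
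$$\frac\delta{\sqrt Z}\le\frac{\sqrt2\,\eta\tau}{\sqrt{Y'Z}}+\frac{\eta\tau}Z+\frac{E_i}\lambda\lesssim\eta\beta_i+\frac{E_i}\lambda.$$
Members have $Z\ge Y'/2$, so $1-\chi\lesssim\kappa_i$ by (6). It remains to bound $\sum_{i\in S}\kappa_iE_i/\lambda$.

Round $\alpha$ up to a power of two, $\bar\alpha$. There are $O(\log(1/\tau))$ possible values. For independent $h_1,\dots,h_T\sim q$, let
$$\psi_i=\min\Big\{1,\ \frac{\bar\alpha\,(1+\sum_lu_i(h_l))}{TY'}\Big\}.$$
The sum has mean $\mu=Tu_i(q)$ and variance at most $\mu$. By Chebyshev's inequality, $1+\sum_lu_i(h_l)\ge\mu/2$ with probability at least $1/2$. Members have $X\ge Y'/2$, so $\mathbb E\psi_i\ge1/8$ on $S$. For every agent, $\mathbb E\psi_i\le\min\{1,2(X+\alpha/T)/Y'\}$.

Apply (5) with $a_i=\kappa_i\psi_i$. Average over $h_1,\dots,h_T$, and over $h\sim q$ and $h\sim p$ in turn. By convexity,
$$\frac1\lambda\sum_{i\in S}\kappa_iE_i\lesssim\sum_i\frac{\kappa_ie^{-K_i}\,\mathbb E\psi_i}\lambda+\frac D\lambda.$$
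Each summand on the right is $O(\eta\beta_i)$:

- For $i\in S$, it is at most $1/(\lambda TY')\le\eta\tau/Y'$.
- For $i\notin S$, we have $\mathbb E\psi_i/\lambda\le\eta\min\{1,2(X+\alpha\tau)/Y'\}\lesssim\eta x'$. Also $e^{-K_i}\lesssim\min\{1,TY'\}^4\lesssim\chi'$ by (6).

Hence
$$\sum_{i\in S}(1-\chi)\,\hat X/\hat Y\ge\sum_{i\in S}(1-\chi)f(x)-C\eta\sum_i\beta_i-CD/\lambda.\tag{10}$$

**Step 4: conclusion.** Add (9), (10) and their counterparts for $p'$. Using (3), (7) and $f(x)\ge x$,
$$2\alpha n+\tau n\ge2\alpha n+2\tau n+\Big(\frac1{108}-C\eta\Big)\sum_i\beta_i-\frac{CD}\lambda.$$
Fix $\eta$ so that $C\eta\le1/108$. Then
$$n\lesssim\frac{Td}{m\tau^2}\lesssim\frac d{m\tau^2}+\frac d{m^2\tau^4}.$$
This contradicts the assumed lower bound on $m$. ∎

### B.2 Oracle Complexity of Split CoreFed

We use Frank–Wolfe steps. One oracle call finds the $h$ maximizing the average of $\rho_i=\hat u_i(h)/\hat u_i(p)$. Write this average as $1+G$. If $G>\tau/2$, replace $p$ by $(1-s)p+sh$ with $s=\tau^2/8$. Since $\rho_i\le1/\tau$, the average of $\log\hat u_i(p)$ rises by at least $sG-s^2(1+G)/\tau\ge\tau^3/32$. That average lies in $[\log\tau,0]$, which bounds the number of calls. ∎

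## C Missing Proofs from Section 4.2

### C.1 Proof of Proposition 1

Suppose $\tau\ge2\varepsilon$. Let a fraction $\alpha\in[1/8,1/4]$ of the agents have deterministic utilities $(1,0)$ for the two predictors, and let the rest have $(0,1)$. The maximizer gives the first predictor mass $(\alpha-\tau(1-2\alpha))_+\le\alpha-\varepsilon$. So the first group blocks.

Suppose $\tau<2\varepsilon$, and put $t=1/(4m)\ge8\varepsilon$. For every agent, let $h_0$ give a $\mathrm{Bernoulli}(t)$ utility and let $h_1$ give the constant $t/2$. With probability at least $1/2$, at least half the agents have $\hat u_i(h_0)=0$. If the maximizer puts mass $w$ on $h_1$, first-order optimality then gives $(t/2+\tau)/(wt/2+\tau)\le2$. Since $\tau\le t/4$, this forces $w\ge1/4$. Switching to $h_0$ gains everyone at least $t/8\ge\varepsilon$. ∎

### C.2 A Polynomial Estimator

Let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$. It satisfies $|\mathsf T_L(s)|\le(2|s|)^L$ for $|s|\ge1$.

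**Lemma 1.** *Let $L\ge3$ be odd and $k\ge2L$. There is a function $\xi:\{0,\dots,k\}\to[-3^L,3^L]$, with $\xi(0)=1$ and $\xi(j)=0$ for $j>L$, such that*
$$0\le Q(z):=\mathbb E\,\xi(\mathrm{Bin}(k,z))\le\frac1{1+Lkz/40}\qquad\text{for }z\in[0,1].$$

*Proof.* Consider the Fejér polynomial
$$P(y)=\frac{1-\mathsf T_L(1-2y)}{2L^2y}=\prod_{j=1}^{(L-1)/2}\Big(1-\frac y{y_j}\Big)^2,\qquad y_j=\sin^2\frac{j\pi}L.$$
Note that $4/L^2\le y_1\le10/L^2$. Put $Q(z)=(1-z)^{k-L}P(y)\ge0$, where $y=kz/(4L)$.

- If $y\le y_1$, then $P(y)\le1-y/y_1\le1/(1+L^2y/10)$.
- If $y_1\le y\le1$, then $P(y)\le1/(L^2y)$.
- If $y>1$, then $P(y)\le(4y)^L/(L^2y)$ and $(1-z)^{k-L}\le e^{-2Ly}\le(4y)^{-L}$.

In the last two cases $L^2y\ge4$, so $Q\le1/(L^2y)\le1/(1+L^2y/10)$. This proves the bound on $Q$.

Write $P(y)=\sum_{l<L}P_ly^l$. In $k$ Bernoulli$(z)$ trials, let $\mathcal E_l$ be the event that the first $l$ succeed and the last $k-L$ fail. It has probability $z^l(1-z)^{k-L}$. So
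$$\xi(j)=\sum_lP_l\Big(\frac k{4L}\Big)^l\Pr[\mathcal E_l\mid j\text{ successes}]$$
has mean $Q(z)$, and $\xi(0)=1$. The conditional probability is zero for $j>L$, and at most $(L/k)^l$ otherwise. The coefficients $P_l$ alternate in sign, so $|\xi(j)|\le P(-1/4)\le3^L$. ∎

For the next two proofs, let $L$ be the largest odd integer at most $\min\{c\log\Lambda,\,3/\sqrt\varepsilon\}$, with $c$ small, and let $k=\lceil1000/(L\varepsilon)\rceil$. For $\Lambda\ge C$, Lemma 1 applies and $k=O\big(\frac1{\varepsilon\log\Lambda}+\frac1{\sqrt\varepsilon}\big)$.

### C.3 Proof of Theorem 3

**The statistic.** Define
$$a(j)=\Big(1-\frac1L\Big)(1-\xi(j))+\frac1L\cdot\frac j{j+1}.$$
In a race of length $k$ with $N$ hits, of which $N_q$ are $q$-hits, let $G=2a(N)N_q/N$. Set $G=0$ if $N=0$.

Put $R=\mathbb Ea(N)\in[0,1]$ and $J=\mathbb E[1/(N+1)]$. Then $\mathbb EG=2xR$. Lemma 1, with $z=Z/2$, gives
$$R\ge\frac{\Pr[N\ge1]}{2L},\qquad\frac JL\le1-R\le\frac{82}{LkZ}\le\frac\varepsilon{12Z}.\tag{11}$$
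Both $|a(j)|$ and $(j+1)|1-a(j)|$ are at most $C^L$. Given $N$, the count $N_q$ is $\mathrm{Bin}(N,x)$. Allowing $C$ to grow from one inequality to the next,
$$\mathbb EG^2\le C^Lx\Pr[N\ge1]\le C^LxR,\qquad\mathbb E(G-2x)^2\le C^LxJ\le C^Lx(1-R).$$
So $\operatorname{Var}G\le C^LxR(1-R)$.

Let $G'$ come from an independent race, and put $\theta=4x^2$. We have $\operatorname{Var}(GG')\le2\,\mathbb EG^2\operatorname{Var}G$. Hence, for some $B=C^L$,
$$\mathbb E[GG']=\theta R^2,\qquad|GG'|\le B/2,\qquad\operatorname{Var}(GG')\le B\,\theta R^2(1-R).$$

**The learner.** Run each agent's two races on her $2k$ actual samples, and define
$$V(p,q,\alpha)=\sum_i\mathbb E[G_iG_i'\mid\text{data}].$$
This is a polynomial in $(p,q,\alpha)$ that can be computed from the data. The learner outputs a lottery $p$ minimizing $\max_{q,\alpha}\big(V(p,q,\alpha)-\alpha n\big)$, where $\alpha$ ranges over $\{1/n,\dots,1\}$.

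**Uniform accuracy.** Fix the tuples of both races, and let $V_i=\mathbb E[G_iG_i'\mid\text{data},\text{tuples}]$. These variables are independent, and $\mathbb Ee^{\pm(V_i-\mathbb EV_i)/B}\le e^{\operatorname{Var}V_i/B^2}$. There are at most $(2^d+1)^{4k}$ choices of tuples. So with $D=Ckd$ and probability at least $1-e^{-d}$, every choice satisfies
$$\Big|\sum_i(V_i-\mathbb EV_i)\Big|\le\frac1B\sum_i\operatorname{Var}V_i+BD.$$
Average over the tuples. By the law of total variance, the average of $\operatorname{Var}V_i$ is at most $\operatorname{Var}(G_iG_i')$. Since $R^2(2-R)\le1$, we obtain, for all $p,q,\alpha$,
$$\sum_i\theta R^3-BD\le V(p,q,\alpha)\le\sum_i\theta+BD.\tag{12}$$

**Stability.** Let $p^*$ maximize the true Nash welfare of the agents whose utility is not identically zero. The other agents have $\theta=0$. Since $\theta\le X/Y$, first-order optimality at $p^*$ gives $\sum_i\theta\le\alpha n$ for all $q$ and $\alpha$. By (12), the learner's minimum is at most $BD$.

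Now suppose $(S,q)$ $\varepsilon$-blocks a lottery $p$, and let $\alpha=|S|/n$. For $i\in S$, put $s=\varepsilon/Z\in[\varepsilon/(2\alpha),1]$. Then $2x\ge1+s$, so (11) gives
$$\theta R^3\ge(1+2s)(1-s/4)\ge1+s.$$
The other agents contribute nonnegative terms. Hence $V(p,q,\alpha)-\alpha n\ge\varepsilon n/2-BD$.

Finally, $BD\lesssim C^Ld/\varepsilon$, so our choice of $L$ ensures $BD<\varepsilon n/4$. A blocked lottery therefore cannot be the minimizer. ∎

### C.4 Proof of Theorem 4

Use $k$ samples per agent. Given the data and $p$, let $N_i$ be a sum of independent $\mathrm{Bernoulli}(v(p,z_{ij}))$ variables, and let $N_{ij}$ be the same sum without its $j$th term. Define
$$\Phi(p)=\frac1n\sum_i\mathbb E\sum_{l=1}^{N_i}\frac{1-\xi(l)}l,\qquad w_{ij}=\mathbb E\,\frac{1-\xi(N_{ij}+1)}{N_{ij}+1}.$$
Agent $i$ can compute $w_{ij}$ by dynamic programming. The derivative of $\Phi$ at $p$ in the direction $h-p$ is
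$$\Gamma(p,h)=\frac1n\sum_{i,j}w_{ij}\big(v(h,z_{ij})-v(p,z_{ij})\big).$$
One oracle call maximizes this over $h$.

Both $\Phi$ and its second derivatives along segments are $O(3^Lk^2)$ in absolute value. So Frank–Wolfe steps of size $c\varepsilon/(3^Lk^2)$ reach a lottery with $\max_h\Gamma(p,h)\le\varepsilon/8$ within $\mathrm{poly}(3^Lk/\varepsilon)=\mathrm{poly}(n)$ calls.

For fixed $p$, the weight $w_{ij}$ is independent of $z_{ij}$. A binomial identity then gives
$$\mathbb E\,\Gamma(p,h)=\frac1n\sum_i\big(u_i(h)-u_i(p)\big)\rho(u_i(p)),\qquad\rho(u)=\frac{1-Q(u)}u,$$
where $\rho$ is a polynomial. Lemma 1 gives $u\rho(u)\le1$ and $\rho(u)\ge1/(u+\varepsilon/2)$.

Each agent's term in $\Gamma$ is multilinear in $v(p,z_{i1}),\dots,v(p,z_{ik})$. So $\Gamma(p,h)$ is the average, over $(g_1,\dots,g_k)\sim p^k$, of the same expression with $g_j$ used on sample $j$. For a fixed tuple and fixed $h$, that expression is a mean of $n$ independent terms of size $O(3^Lk)$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-d}$,
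$$\sup_{p,h}|\Gamma-\mathbb E\Gamma|\lesssim3^Lk\sqrt{kd/n}.$$
This deviation is at most $\varepsilon/8$ once $n\varepsilon^5/d\ge C\,9^L$. That holds by our choice of $L$, because $n\ge d/\varepsilon^6$ implies $n\varepsilon^5/d\ge\Lambda^{1/4}$.

The output therefore satisfies
$$\frac1n\sum_i\frac{u_i(q)}{u_i(p)+\varepsilon/2}\le1+\frac\varepsilon4\qquad\text{for every }q.$$
Each member of an $\varepsilon$-blocking coalition $S$ would contribute at least $(n/|S|)(1+\varepsilon/2)$ to the sum, which is impossible. ∎

## D Missing Proofs from Section 4.3

In this appendix, $k$ is the largest even integer at most $d/2$, so $k\ge d/4$. We fix a learner that succeeds with probability at least $0.9$. We use Pinsker's inequality, and the fact that guessing a uniform sign errs with probability at least $(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance between the two laws of the data.

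### D.1 Proof of Theorem 5, Part 1

This is the standard agnostic learning bound. Let $\mathcal H=\{\pm1\}^k$, and draw $\sigma\in\mathcal H$ uniformly. Every agent's examples are pairs $(j,y)$, with $j\in[k]$ uniform and $y=\sigma_j$ with probability $1/2+2\varepsilon$, and $y=-\sigma_j$ otherwise. The utility is $\mathbf 1[h_j=y]$.

If the grand coalition does not block $p$, then $h\sim p$ disagrees with $\sigma$ on less than a quarter of the coordinates in expectation. So the learner guesses some coordinate with error at most $1/3$. The divergence between the two laws of the data obtained by flipping that coordinate is $O(nm\varepsilon^2/k)$. Hence $m\gtrsim d/(n\varepsilon^2)$. ∎

### D.2 Two Parties and a Minority

Take positive integers $r,s$. Put $b=1/(8r)$ and $M=rks$, and assume
$$16M\le n\le M/b,\qquad800\varepsilon\le b\le1/48.\tag{13}$$

The *minority* consists of $r$ blocks. Each block has $k$ cells, and each cell has $s$ agents. The other $n-M$ agents form two *parties* of nearly equal sizes $n_1,n_2\ge n/4$.

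Fix $P\in[12b,16b]$. There are two kinds of goods.

- The *public good* has price $PM/(nb)$. It gives minority agent $i$ a $\mathrm{Bernoulli}(t_i)$ utility.
- For each set $J$ of cells within one block, possibly empty, there is a *gift* of price $s|J|/(nb)$. It gives utility $1$ to the agents in $J$, and $0$ to the rest of the minority.

By (13), all prices lie in $[0,1]$. A predictor consists of a party and a good. Members of that party get one minus the price, and members of the other party get $0$. There are at most $r2^{k+2}\le2^d$ predictors. An example consists of the agent's identity and, for a minority agent, her Bernoulli bit. Only the $t_i$ are unknown.

For a lottery $p$, let $\lambda$ be the mass on the public good, and let $y_c$ be the mass on gifts containing cell $c$. A minority agent $i$ in cell $c$ has $u_i(p)=\lambda t_i+y_c$. Write $\langle\cdot\rangle$ for the average over cells, and put
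$$\mathrm{cost}(\lambda,y)=\lambda P+\langle y\rangle.$$
The expected price under $p$ is $M\,\mathrm{cost}(\lambda,y)/(nb)$.

The next lemma says that a stable lottery must treat each minority agent as if she had a budget of $b$.

**Lemma 2.** *Let $p$ be $\varepsilon$-core-stable. Then $\mathrm{cost}(\lambda,y)\le b+2\varepsilon$ and $\lambda\le1/10$. Moreover, let $\lambda'\in[0,1/8]$ and $x\in[0,b]^{rk}$. Let $S$ be a set of minority agents such that $\lambda't_i+x_c\ge u_i(p)+\varepsilon$ whenever $i\in S$ lies in cell $c$. Then*
$$b|S|/M-\mathrm{cost}(\lambda',x)\le3\varepsilon.\tag{14}$$

*Proof.* Nested gifts deliver $x$ using mass at most $b$ per block. Together with $\lambda'$, this uses mass at most $1/4$.

For party $j$, let $\alpha_j=(n_j+|S|)/n\ge1/4$. Add the empty gift until the total mass is $\alpha_j$, pair every good with party $j$, and normalize to get a lottery $q$. For the coalition of $S$ and party $j$, every member of $S$ satisfies the blocking inequality. So the members of party $j$ do not. Writing $U_j$ for their utility under $p$,
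$$\alpha_j-\frac M{nb}\,\mathrm{cost}(\lambda',x)<U_j+\varepsilon.$$
Add these two inequalities. Since $U_1+U_2=1-M\,\mathrm{cost}(\lambda,y)/(nb)$ and $nb\le M$, we get
$$b|S|/M-\mathrm{cost}(\lambda',x)\le\tfrac12\big(b-\mathrm{cost}(\lambda,y)\big)+\varepsilon.\tag{15}$$
Taking $S=\emptyset$ and $(\lambda',x)=0$ gives the first two claims.

Now take $\lambda'=\lambda$. Let $S$ consist of the cells with $y_c+\varepsilon\le b$, and set $x_c=y_c+\varepsilon$ on those cells and $0$ elsewhere. The left side of (15) is then at least $b-\mathrm{cost}(\lambda,y)-\varepsilon$. So $b-\mathrm{cost}(\lambda,y)\le4\varepsilon$, and (15) implies (14). ∎

In the applications below, $x_c=0$ on every cell that does not meet $S$.

### D.3 Proof of Theorem 5, Part 2

Take $s=1$ and $r=\lceil\sqrt{n/(8k)}\rceil$. For $144d\le n\le cd/\varepsilon^2$ with $c$ small, (13) holds and $b=\Theta(\sqrt{d/n})$.

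Pair up the cells. Independently for each pair, give its two cells opposite uniformly random signs $\sigma_c$. Set
$$\Delta=640\varepsilon,\qquad t_c=16b+10\Delta\sigma_c\in[8b,24b],\qquad P=16b-\Delta.$$
Let $p$ be $\varepsilon$-core-stable, and write $u_c=\lambda t_c+y_c$. Lemma 2 gives $\langle u\rangle\le b+2\varepsilon+\lambda\Delta$.

*Utilities are nearly equal.* Apply (14) with $\lambda'=0$ and $x_c=u_c+\varepsilon$, letting $S$ be the cells where this is at most $b$. We get $\langle(b-u)_+\rangle\le4\varepsilon$. Hence
$$\langle|u-b|\rangle=2\langle(b-u)_+\rangle+\langle u-b\rangle\le10\varepsilon+\lambda\Delta.$$

*The public good is used.* Apply (14) with $\lambda'=1/32$ and $x_c=(u_c+\varepsilon-\lambda't_c)_+$, again letting $S$ be the cells where this is at most $b$. Since $\lambda't_c\le b$,
$$(u_c+\varepsilon-\lambda't_c)_+\le u_c+\varepsilon-\lambda't_c+(b-u_c)_+.$$
Therefore
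$$3\varepsilon\ge b-\langle u\rangle-\varepsilon+16b\lambda'-4\varepsilon-\lambda'P\ge(\lambda'-\lambda)\Delta-7\varepsilon.$$
As $\lambda'\Delta=20\varepsilon$, we obtain $\lambda\Delta\ge10\varepsilon$. Thus $\langle|u-b|\rangle\le2\lambda\Delta$.

*The lottery reveals the signs.* Guess that $\sigma_c$ is the sign of $b-y_c-16b\lambda$. A wrong guess implies $|u_c-b|\ge10\lambda\Delta$, so at most a fifth of the guesses are wrong. Allowing for the learner's failure, some sign is guessed with error at most $0.3$.

That sign affects only $2m$ Bernoulli samples, and the divergence between their two laws is $O(m\Delta^2/b)$. Hence $m\gtrsim b/\varepsilon^2\gtrsim\sqrt{d/n}/\varepsilon^2$. ∎

### D.4 Proof of Theorem 5, Part 3

We use a moment-matching construction in the style of [12].

**Lemma 3.** *Let $a>0$, let $L\ge1$ be an integer, and suppose $A:=9L^2a\le1$. There are distributions $\pi_0$ on $[0,A]$ and $\pi_1$ on $[a,A]$, with $\pi_0(\{0\})\ge8/9$, that have the following property. Draw $t\sim\pi_j$ and then $m$ independent $\mathrm{Bernoulli}(t)$ bits. The total variation distance between the two laws of the bits is $0$ if $m\le L$, and at most $2^{-L-1}$ if $m\le1/(36eLa)$.*

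*Proof.* Take the $L+1$ Chebyshev extremal points of $[a,A]$. Let $\ell_j$ be the values at $0$ of their Lagrange basis polynomials. The $\ell_j$ sum to $1$ and alternate in sign, so
$$\sum_j|\ell_j|=\mathsf T_L\Big(\frac{A+a}{A-a}\Big)=\cosh\Big(2L\operatorname{artanh}\frac1{3L}\Big)\le\cosh(\ln2)=\frac54.$$
The negative $\ell_j$ therefore have total absolute value at most $1/8$.

Let $\pi_1$ be proportional to the positive $\ell_j$, placed at their nodes. Let $\pi_0$ be proportional to a unit mass at $0$ plus the absolute values of the negative $\ell_j$, placed at their nodes. Interpolation is exact up to degree $L$, so the first $L$ moments agree.

Expanding $t^j(1-t)^{m-j}$ in powers of $t$ bounds the distance by $\frac12\sum_{l>L}\binom ml(2A)^l$. This is zero if $m\le L$. If $m\le1/(36eLa)$, the $l$th term is at most $(2emA/L)^l\le2^{-l}$. ∎

Take $r=\lfloor1/(6400\varepsilon)\rfloor$ and $s=\lceil n/(8r^2k)\rceil$. For $n\ge cd/\varepsilon^2$ and small $\varepsilon$, (13) holds, $b=\Theta(\varepsilon)$ and $s=O(1+\Lambda)$. Put $P=16b$ and $a=2000b$.

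Pair up the cells. Independently for each pair, call a uniformly random one of its cells *poor* and the other *rich*. Draw the $t_i$ independently, from $\pi_0$ in poor cells and from $\pi_1$ in rich cells. Let $\zeta_c$ be the fraction of cell $c$ with $t_i=0$, and let $\zeta$ be its average over the poor cells.

Let $p$ be $\varepsilon$-core-stable, and put $w_c=\min\{1,y_c/b\}$.

*Poor cells receive gifts.* Apply (14) with $\lambda'=0$. Let $S$ consist of the agents with $t_i=0$ in those poor cells where $y_c+\varepsilon\le b\zeta_c$, and set $x_c=y_c+\varepsilon$ there. This gives $\langle(b\zeta_c-y_c-\varepsilon)_+\rangle_{\rm poor}\le6\varepsilon$. Hence
$$\langle w\rangle_{\rm poor}\ge\zeta-7\varepsilon/b\ge\zeta-0.01.$$

*Only about half of the cells receive gifts.* Apply (14) with $\lambda'=\lambda+(b+\varepsilon)/a\le1/8$. Let $S$ consist of the rich cells with $y_c\le2b$, and set $x_c=(y_c-b)_+$ there. These agents have $t_i\ge a$, so Lemma 2 applies. It gives
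$$3\varepsilon\ge\frac b2-\langle(y-b)_+\rangle-\lambda'P=\frac b2+b\langle w\rangle-\mathrm{cost}(\lambda,y)-0.008(b+\varepsilon).$$
Since $\mathrm{cost}(\lambda,y)\le b+2\varepsilon$, we get $\langle w\rangle\le0.52$.

*The lottery reveals the poor cells.* When the learner succeeds,
$$\langle w\rangle_{\rm poor}-\langle w\rangle_{\rm rich}=2\big(\langle w\rangle_{\rm poor}-\langle w\rangle\big)\ge2(\zeta-0.53).$$
The left side is always at least $-1$. So its expectation is at least $2(8/9-0.53)-0.2>1/2$.

On the other hand, each pair's expected contribution is at most the total variation distance between the two laws of its data. That is at most $2s$ times the distance in Lemma 3. So the distance in Lemma 3 must be at least $1/(4s)$, for every admissible $L$.

Taking $L_1=\lfloor1/(3\sqrt a)\rfloor$ gives $m>L_1\gtrsim1/\sqrt\varepsilon$. Now let $L_0=\lceil\log_2(4s)\rceil=O(\log(2+\Lambda))$. If $L_0\le L_1$, taking $L=L_0$ gives $m>1/(36eL_0a)\gtrsim1/(\varepsilon L_0)$. If $L_0>L_1$, then $1/(\varepsilon L_0)\lesssim1/\sqrt\varepsilon\lesssim m$ already. In both cases,
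$$m\gtrsim\frac1{\varepsilon\log(2+\Lambda)}+\frac1{\sqrt\varepsilon}.\qquad∎$$
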